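# The Price of Low Regret for Generalization from Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online-to-batch conversions suggest that smaller regret means better generalization. We show that on dependent data small regret can force poor generalization, and we locate the point at which this happens. Suppose that $n$ samples come from a process with mixing time $\tau$, and that the risk grows quadratically away from a set of equivalent minimizers. If the regret may exceed $\tau^{3/4}n^{1/4}$ by a logarithmic factor, the averaged predictor can attain the fast rate $\widetilde O(\tau/n)$. If the regret must stay below a constant fraction of this threshold, every online algorithm has worst-case excess risk $\Omega(\sqrt{\tau/n})$, even if it is randomized and knows the distribution. For strongly convex losses we determine the trade-off for deterministic algorithms that use one gradient per sample: a regret guarantee $B\ll\sqrt{\tau n}$ costs their iterates excess risk $\min\{\tau^2/B^2,(\tau/n)^{2/3}\}$. These bounds are tight up to logarithmic factors, and the lower bounds hold for reversible Markov chains.

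## 1 Introduction

On independent data, the average of the points played by an online convex optimization algorithm has expected excess risk at most its expected regret divided by $n$ [7]. Moreover, protection against adversarial data is essentially free. There are algorithms with regret $\widetilde O(\sqrt n)$ on all convex Lipschitz losses that also converge at fast rates on favorable problems [8, 17, 20].

Agarwal and Duchi [3] extend the conversion to mixing processes, for algorithms whose iterates move slowly. With mixing time $\tau$, gradient descent tuned for strongly convex losses attains excess risk $\widetilde O(\tau/n)$. The same method tuned for $O(\sqrt n)$ worst-case regret receives the bound $\widetilde O(\tau/\sqrt n)$. They argue that regret remains a sensible performance measure under dependence, and they ask whether algorithms adapted to the dependence could improve both regret and convergence. In this paper we ask how far the two can be improved together.

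Related work has concentrated on the risk alone. Duchi et al. [10] obtain the optimal convex rate $\sqrt{\tau/n}$ by shrinking the stepsize, which raises the regret bound to $\sqrt{\tau n}$. Dorfman and Levy [9] nearly attain this rate without knowing $\tau$. Abélès et al. [1] replace stability by delayed feedback, and Fort et al. [11] refine the analysis of mirror descent for smooth problems. Conflicts between regret and other objectives are known in bandit problems, where low regret limits exploration [5], and between adaptive regret and movement costs [13]. To our knowledge, no earlier result shows that ordinary regret conflicts with generalization when the losses are fully observed.

Our main result is such a conflict, with an abrupt transition. Suppose that the risk has quadratic growth with parameter $\lambda$, and define
$$B^*=\lambda^{-1/2}\tau^{3/4}n^{1/4}.$$
This is the geometric mean of $\tau/\lambda$ and $\sqrt{\tau n}$, the cumulative versions of the fast and slow rates. A regret budget slightly above $B^*$ is compatible with the fast rate. Below $B^*$, nothing better than the slow rate is possible. For constant $\lambda$ and regret $O(\sqrt n)$, the best excess risk therefore jumps from about $n^{-2/3}$ to about $n^{-1/3}$ as $\tau$ crosses $n^{1/3}$.

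We then consider strongly convex losses and deterministic one-gradient algorithms, a class that includes the universal methods of [8, 20]. Here a regret guarantee of $\widetilde O(\sqrt n)$ replaces the rate $\tau/n$ of [3] by $\min\{\tau^2/n,(\tau/n)^{2/3}\}$.

Our constructions build on two known phenomena. Empirical minimizers of convex losses can overfit in high dimension [19], and an online algorithm can earn negative loss from correlated samples [3, Example 1]. We arrange that overfitting gives the comparator an advantage which the algorithm can recover only by playing points of large risk. The matching upper bound rests on a dimension-free estimate of how large this advantage can be.

## 2 Setup, Assumptions, and Notation

At round $t\le n$ the algorithm plays $w_t$ in a compact convex subset $\mathcal W$ of a Euclidean space and then receives the loss $F(\cdot;x_t)$. Its regret after $T$ rounds is
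$$\mathfrak R_T=\max_{u\in\mathcal W}\sum_{t\le T}\big[F(w_t;x_t)-F(u;x_t)\big].$$
The samples have stationary distribution $\Pi$. The risk $f(w)=\mathbb E_\Pi F(w;x)$ has minimum $f^*$, attained on the set $\mathcal W^*$, and $w^*$ denotes a point of $\mathcal W^*$. As in [3], the output is $\widehat w_n=\frac1n\sum_t w_t$. By convexity,
$$f(\widehat w_n)-f^*\le \mathrm{Err}_n:=\frac1n\sum_{t\le n}f(w_t)-f^*.$$

Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$. We use the weak mixing coefficient of [3],
$$\phi(k)=\sup_{t}\ \operatorname{ess\,sup}\ 2\,d_{\rm TV}\big(\mathbb P(x_{t+k}\in\cdot\mid\mathcal F_t),\Pi\big),$$
and call the process *$\tau$-mixing* if $\phi(\tau)\le n^{-2}$.

**Assumption A (Boundedness).** Each $F(\cdot;x)$ is convex and $G$-Lipschitz on $\mathcal W$, and $\mathcal W$ has diameter at most $R$.

**Assumption B (Quadratic growth).** Each $F(\cdot;x)$ is constant on $\mathcal W^*$, and
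$$f(w)-f^*\ge\tfrac\lambda2\operatorname{dist}(w,\mathcal W^*)^2\qquad\text{for }w\in\mathcal W.$$

Strong convexity of $f$ implies Assumption B. The assumption also permits redundant parameters, as in least squares with a singular covariance matrix. It gives $|F(w;x)-F(w^*;x)|^2\le 2G^2(f(w)-f^*)/\lambda$, the self-bounding property behind the fast rates of [3, 15].

Our upper bounds take $G=R=1$. In their proofs we extend the losses to convex $1$-Lipschitz functions on the whole space, so that all subgradients have norm at most one. Our examples have $G=4$ and $R=3$. Replacing $F(w;x)$ by $F(3w;x)/12$ normalizes them and multiplies $\lambda$ by $3/4$.

Throughout, $\lambda\le1$ and $\tau$ is an integer with $1\le\tau\le\lambda^2n$. This is the range in which the fast rate improves on the slow one, and it gives $\tau/\lambda\le B^*\le\sqrt{\tau n}$. We write $L=\log(en)$ and use $\mathrm{Proj}$ for projection onto $\mathcal W$. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant.

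Both lower bounds use the same data. Put
$$K=4\lceil n/\tau\rceil\in[4n/\tau,\,8n/\tau],\qquad d=256K^2,$$
and let $\Pi$ be uniform on the pairs $x=(i,\sigma)\in\{1,\dots,d\}\times\{-1,1\}$. Draw independent pairs $(i_l,\sigma_l)\sim\Pi$ and repeat each for a *run* of consecutive rounds, in either of two ways.

- In the *block process*, every run has length $\tau$. Then $\phi(\tau)=0$.
- In the *Markov process*, the current run ends with probability $1/\tau$ after each round. This is a stationary reversible chain with $\phi(k)\le2e^{-k/\tau}$.

Let $\mathcal E$ be the event that the first $n$ rounds meet at most $K$ runs and that $i_1,\dots,i_K$ are distinct. For either process, Markov's inequality and a union bound give
$$\mathbb P(\mathcal E)\ge1-\tfrac14-\tfrac{K^2}{2d}\ge\tfrac12.$$

## 3 Generalization bounds for convex functions

We first show that $O(\sqrt n)$ regret is always compatible with the slow rate, up to a logarithm. This limits the size of any lower bound. We use the argument of [3], measuring stability across $\tau$ rounds at once.

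**Lemma 1.** *Under Assumption A, every deterministic algorithm on $\tau$-mixing data satisfies*
$$n\,\mathbb E[\mathrm{Err}_n]\le\mathbb E\sum_{t\le n}\big[F(w_t;x_t)-F(w^*;x_t)\big]+2\,\mathbb E\sum_{\tau<t\le n}\|w_t-w_{t-\tau}\|+3\tau .$$

*Proof.* The function $w\mapsto f(w)-f^*-F(w;x_t)+F(w^*;x_t)$ is $2$-Lipschitz and at most $2$ on $\mathcal W$. For $t>\tau$, its value at $w_{t-\tau}$ has conditional mean at most $\phi(\tau)$ given $\mathcal F_{t-\tau}$. Sum its values at $w_t$ and use $n\phi(\tau)\le\tau$. ∎

To handle constraints we use a reduction of Cutkosky and Orabona [8]. An algorithm proposes a point $y_t$, plays $w_t=\mathrm{Proj}(y_t)$, receives $g_t\in\partial F(w_t;x_t)$, and forms
$$h_t=\frac13\Big(g_t+2\frac{y_t-w_t}{\|y_t-w_t\|}\Big),$$
with the convention $0/0=0$. Then $\|h_t\|\le1$. For $u\in\mathcal W$ we have $\langle y_t-w_t,y_t-u\rangle\ge\|y_t-w_t\|^2$ and $\langle g_t,y_t-w_t\rangle\ge-\|y_t-w_t\|$. Hence
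$$F(w_t;x_t)-F(u;x_t)+\|y_t-w_t\|\le3\langle h_t,y_t-u\rangle.\tag{1}$$

Start from $v_1=\bar v_1\in\mathcal W$ and $\Lambda_1=\sqrt n$, propose $y_t=2v_t-\bar v_t$, and update
$$\begin{aligned}v_{t+1}&=\mathrm{Proj}(v_t-h_t/\Lambda_t),&\Delta_t&=v_{t+1}-\bar v_t,\\ \bar v_{t+1}&=\bar v_t+\Delta_t/\tau,&\Lambda_{t+1}&=\Lambda_t\Big(1+\frac{\|\Delta_t\|^2}{3\tau}\Big).\end{aligned}\tag{2}$$
The proposal extrapolates gradient descent away from its moving average. When the iterates move quickly, the extrapolation earns enough to pay for a smaller stepsize.

**Proposition 1.** *Under Assumption A, the algorithm (2) has $\mathfrak R_n\le6\sqrt n$ on every sequence of losses. On $\tau$-mixing data it satisfies*
$$\mathbb E[\mathrm{Err}_n]\le29\sqrt{\tau\log(e\tau)/n}.$$

The proof is in Appendix A.

## 4 A regret threshold for functions with quadratic growth

This section contains our main results. The first restricts the algorithm only through its expected regret on one fixed problem.

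**Theorem 1.** *There are a domain and a loss satisfying Assumptions A and B, with $G=4$ and $R=3$, such that the following holds for both the block and the Markov process. Every online algorithm, possibly randomized, with $\mathbb E[\mathfrak R_n]\le B^*/160$ has*
$$\mathbb E[f(\widehat w_n)]-f^*\ge\frac1{100}\sqrt{\frac\tau n}.$$

**Theorem 2.** *Let $B\ge3\sqrt n$. There is a deterministic algorithm, not depending on $\tau$, with $\mathfrak R_n\le B$ on every sequence of losses satisfying Assumption A. If in addition Assumption B holds, the data are $\tau$-mixing, and $B\ge CLB^*$, then with probability at least $1-3/n$,*
$$\mathrm{Err}_n\le C\,\frac{\tau L}{\lambda n}.$$

Before giving the proofs, we combine these statements. Define
$$\mathfrak M(B)=\sup_{\mathcal W}\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E[f(\widehat w_n)]-f^*.$$
Here $G=R=1$, and the domain may have any finite dimension. The algorithms must have expected regret at most $B$ on every sequence of losses satisfying Assumption A. The problems satisfy Assumptions A and B and have $\tau$-mixing data.

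**Corollary 1.** *Let $\lambda\le3/4$ and $B\ge6\sqrt n$. If $B\le cB^*$, then*
$$c\sqrt{\frac\tau n}\le\mathfrak M(B)\le C\sqrt{\frac{\tau\log(e\tau)}n}.$$
*If $B\ge CLB^*$, then $\mathfrak M(B)\le C\tau L/(\lambda n)$.*

The first claim follows from Proposition 1 and from Theorem 1, applied with $4\lambda/3$ and rescaled. The second follows from Theorem 2 and $\mathrm{Err}_n\le1$. The rate $\tau/(\lambda n)$ cannot be improved by any estimator, as one sees by repeating each sample $\tau$ times in the classical strongly convex lower bound [2].

Our example has three groups of variables. The vector $a$ lowers the loss on chosen samples. The constraints allow this only in proportion to a scalar $s$, which raises the risk. The vector $b$ lets the comparator switch off the penalty on the observed samples, using one coordinate per sample as in the analysis of the inseparable perceptron [12].

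**Proof of Theorem 1.** Let $\epsilon=1/(4\sqrt K)=d^{-1/4}$ and $\gamma=(\lambda^2K)^{-1/4}$. Since $\lambda\le1\le\lambda^2K$, we have $4\epsilon\le\gamma\le1$. Let $\mathcal W$ be the set of $w=(s,a,b)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ with
$$0\le s\le1,\qquad\|a\|\le1,\quad\|a\|_\infty\le\gamma s,\qquad b\ge0,\quad\|b\|\le1 .$$
Write $r=\|(s,a)\|$ and $q=s+\lambda\|a\|^2$, so that $q\ge\lambda r^2$. Define
$$F(w;(i,\sigma))=(q-b_i)_++\epsilon r-\sigma a_i .$$
This loss is convex, with Lipschitz constant at most $\sqrt6+\epsilon+1\le4$. The diameter of $\mathcal W$ is at most $3$.

We first check Assumption B. Every loss vanishes on the set $\{s=0,\ a=0\}$, and $r$ is the distance from $w$ to this set. Since $\frac1d\sum_ib_i\le d^{-1/2}=\epsilon^2$, Jensen's inequality gives
$$f(w)\ge(q-\epsilon^2)_++\epsilon r.\tag{3}$$
If $q\ge2\epsilon^2$, the first term is at least $q/2\ge\lambda r^2/2$. Otherwise $\lambda r^2<2\epsilon^2$, so $\lambda r\le2\epsilon$ and the second term is at least $\lambda r^2/2$. Thus Assumption B holds, with $f^*=0$.

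Next we construct a comparator. On $\mathcal E$, with $\mathbf e_i$ the standard basis vectors, take
$$s=2\epsilon,\qquad a=2\epsilon\gamma\sum_{l\le K}\sigma_l\mathbf e_{i_l},\qquad b=4\epsilon\sum_{l\le K}\mathbf e_{i_l}.$$
Then $\|a\|=\gamma/2$, $\|a\|_\infty=\gamma s$ and $\|b\|=1$, so this point lies in $\mathcal W$. Since $\lambda\gamma^2/4=\epsilon$, we have $q=3\epsilon$, and the hinge vanishes on every observed sample. Also $r\le2\epsilon+\gamma/2\le\gamma$. The comparator's loss in each round is therefore at most $\epsilon\gamma-2\epsilon\gamma=-\epsilon\gamma$. Outside $\mathcal E$ we use the comparator $0$.

Every point of $\mathcal W$ has loss at least $-\gamma s$. If $\widehat s$ is the first coordinate of $\widehat w_n$, it follows that
$$\mathfrak R_n\ge n\gamma(\epsilon\mathbf 1_{\mathcal E}-\widehat s).$$
By (3), $f(\widehat w_n)\ge\widehat s-\epsilon^2$. Thus every sequence of plays satisfies
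$$f(\widehat w_n)\ge\epsilon\Big(\mathbf 1_{\mathcal E}-\epsilon-\frac{\mathfrak R_n}{n\gamma\epsilon}\Big).\tag{4}$$
Finally, $\mathbb P(\mathcal E)-\epsilon\ge1/4$ and $n\gamma\epsilon=\frac14n\lambda^{-1/2}K^{-3/4}\ge B^*/20$. Taking expectations in (4) gives $\mathbb E f(\widehat w_n)\ge\epsilon/8\ge\frac1{100}\sqrt{\tau/n}$. ∎

In this example the comparator gains order $K^{1/4}/\sqrt\lambda$ in total over $K$ independent samples. The key to Theorem 2 is that no problem satisfying our assumptions permits more.

**Lemma 2.** *Let Assumptions A and B hold, and let $x_1,\dots,x_k$ be independent with law $\Pi$. For $\kappa\ge\max\{k,\lambda^{-2}\}$ and $\ell\ge1$, with probability at least $1-12e^{-\ell}$,*
$$\max_{w\in\mathcal W}\sum_{i\le k}\big[F(w^*;x_i)-F(w;x_i)\big]\le\frac{50\,\ell\,\kappa^{1/4}}{\sqrt\lambda}.$$

*Proof.* We use two standard facts.

(i) Let $H(\cdot;x)$ be convex and uniformly Lipschitz, and let $v$ minimize $\mathbb EH(\cdot;x)+\langle z,\cdot\rangle$ over $\mathcal W$. Then there is a measurable selection $g(x)\in\partial H(v;x)$ with $\langle\mathbb Eg+z,w-v\rangle\ge0$ on $\mathcal W$. This is the optimality condition combined with the interchange of subdifferential and expectation [4].

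(ii) A sum of at most $k$ independent centered Euclidean vectors, each of norm at most $b$, has norm at most $b\sqrt{2k\ell}$ with probability at least $1-2e^{-\ell}$ [18, Theorem 3.5].

The case $k=1$ is trivial, so let $k\ge2$. Subtract a constant from each loss so that it vanishes on $\mathcal W^*$, and translate so that $0$ lies in the relative interior of $\mathcal W^*$. Take $g(x)\in\partial F(0;x)$ from (i), with $z=0$. Since $\langle g(x),w\rangle\le F(w;x)=0$ on $\mathcal W^*$, and $0$ is relatively interior, $g(x)$ is orthogonal to $\mathcal W^*$. Define
$$\xi(x)=g(x)-\mathbb Eg,\qquad H(w;x)=F(w;x)-\langle\xi(x),w\rangle .$$
The vector $\xi(x)$ is centered, has norm at most $2$, and is orthogonal to $\mathcal W^*$. The function $H$ is convex and $3$-Lipschitz, and its mean is $f$. On $\mathcal W$ it satisfies $0\le\langle\mathbb Eg,w\rangle\le H(w;x)\le3$.

Split the indices into sets $I$ and $J$, each of size at least $k/3$. Let $S_I$ and $S_J$ be the corresponding sums of $\xi(x_i)$, and put $\theta=(\lambda^2\kappa)^{-1/4}\le1$. We pair the curvature of each part with the noise of the other:
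$$A_I(w)=\theta\sum_{i\in I}H(w;x_i)+\langle S_J,w\rangle,\qquad A_J(w)=\theta\sum_{i\in J}H(w;x_i)+\langle S_I,w\rangle .$$
Because $H\ge0$, we have $\sum_iF(w;x_i)\ge A_I(w)+A_J(w)$ on $\mathcal W$.

Condition on the samples in $J$, and write $r=\operatorname{dist}(w,\mathcal W^*)$. Since $S_J$ is orthogonal to $\mathcal W^*$, the conditional mean of $A_I$ satisfies
$$\bar A(w)=\theta|I|f(w)+\langle S_J,w\rangle\ge\frac{\theta|I|\lambda}2r^2-\|S_J\|r\ge-\frac{3\|S_J\|^2}{2\theta\lambda k}.$$
Let $v$ minimize $\bar A$ over $\mathcal W$, and take $g'(x)\in\partial H(v;x)$ from (i), with $z=S_J/(\theta|I|)$. Linearizing $A_I$ at $v$ gives, for every $w\in\mathcal W$,
$$A_I(w)\ge\bar A(v)-\theta\Big|\sum_{i\in I}\big(H(v;x_i)-f(v)\big)\Big|-\theta\Big\|\sum_{i\in I}\big(g'(x_i)-\mathbb Eg'\big)\Big\|.$$
Apply (ii) to $S_J$ with $b=2$, and conditionally to the last two sums with $b=3$ and $b=6$. With probability at least $1-6e^{-\ell}$,
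$$\min_{\mathcal W}A_I\ge-\frac{12\ell}{\theta\lambda}-9\theta\sqrt{2k\ell}\ge-\frac{25\,\ell\,\kappa^{1/4}}{\sqrt\lambda}.$$
The same argument applies to $A_J$, and a union bound finishes the proof. ∎

**Proof of Theorem 2.** We use the familiar device of following a stochastic method until a test fails [6]. Let
$$v_{t+1}=\mathrm{Proj}(v_t-\eta_tg_t),\qquad g_t\in\partial F(v_t;x_t),\qquad\eta_t=\frac4{\lambda t}.$$
The algorithm plays $v_t$ and computes its regret from the observed losses after each round. Once the regret exceeds $B/3$, it switches permanently to gradient descent with stepsize $1/\sqrt n$, whose regret is at most $\sqrt n$ [21]. The total regret is at most $B/3+1+\sqrt n\le B$.

We now analyze the sequence $v_t$, continued through all $n$ rounds, and show that the switch is unlikely. Normalize the losses to vanish on $\mathcal W^*$. Put $r_t=\operatorname{dist}(v_t,\mathcal W^*)$ and $X=\sum_{t\le n}f(v_t)$. Comparing with the minimizer nearest to $v_t$ gives
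$$r_{t+1}^2\le r_t^2-2\eta_tF(v_t;x_t)+\eta_t^2 .$$
Summing as in [14] and using $r_t^2\le2f(v_t)/\lambda$, we obtain for every $T\le n$
$$\sum_{t\le T}F(v_t;x_t)\le\frac\lambda8\sum_{t\le T}r_t^2+\frac{2L}\lambda\le\frac X4+\frac{2L}\lambda.\tag{5}$$

To bound $X$, let $Y_t=F(v_{t-\tau};x_t)$ for $\tau<t\le n$. Then $|Y_t|\le r_{t-\tau}$ and $\mathbb E[Y_t\mid\mathcal F_{t-\tau}]\ge f(v_{t-\tau})-\phi(\tau)$. Hoeffding's lemma and quadratic growth give
$$\mathbb E\Big[\exp\Big(\tfrac\lambda2\big(\tfrac12f(v_{t-\tau})-\phi(\tau)-Y_t\big)\Big)\,\Big|\,\mathcal F_{t-\tau}\Big]\le1 .$$
As in [3], we separate the rounds into residue classes modulo $\tau$. Along each class, the product of these exponentials has mean at most one. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\frac{X-\tau}2\le\sum_{t>\tau}Y_t+n\phi(\tau)+\frac{2\tau}\lambda\log(n\tau).$$
The Lipschitz property also gives
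$$\sum_{t>\tau}Y_t\le\sum_{t\le n}F(v_t;x_t)+\tau+\tau\sum_{t\le n}\eta_t .$$
Together with (5), these inequalities imply
$$X\lesssim\frac{\tau L}\lambda\qquad\text{and}\qquad\max_{T\le n}\sum_{t\le T}F(v_t;x_t)\lesssim\frac{\tau L}\lambda.\tag{6}$$

It remains to control the comparator. Each residue class in $(\tau,n]$ has some number $k\le n/\tau$ of elements. By successive coupling, its samples are within total variation distance $k\phi(\tau)/2$ of independent draws from $\Pi$. Apply Lemma 2 to every prefix of every class, with $\kappa=n/\tau$ and $\ell=\log(12n^2)$. There are at most $n$ prefixes, so all the bounds hold except with probability $1/n+n\phi(\tau)/2\le2/n$. Summing over the classes and including the first $\tau$ rounds gives
$$\max_{T\le n}\ \max_{u\in\mathcal W}\ \sum_{t\le T}-F(u;x_t)\le\tau+50\,\ell B^*.\tag{7}$$
Since $\tau/\lambda\le B^*$, the bounds (6) and (7) show that the regret of $(v_t)$ is $O(LB^*)$ at all times. If $B\ge CLB^*$, the algorithm therefore never switches on these events, and $\mathrm{Err}_n=X/n$. ∎

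## 5 Strongly convex losses and one-gradient algorithms

When every loss is strongly convex, the gradient method of [14] has logarithmic regret on every sample path. An algorithm that sees whole losses can verify this as it runs, so it can add a worst-case guarantee without losing the fast rate of [3]. We now show that gradient feedback does not allow this.

A *one-gradient algorithm* chooses $w_t$ as a deterministic function of the past values $F(w_s;x_s)$ and subgradients $g_s\in\partial F(w_s;x_s)$. It *guarantees regret $B$* if $\mathfrak R_n\le B$ on every sequence of losses satisfying Assumption A. Define
$$B^\dagger=(n\tau^2/\lambda)^{1/3}\le\sqrt{\tau n}.$$

**Theorem 3.** *There are a domain and $\lambda$-strongly convex losses, with $G=4$ and $R=3$, such that the following holds for both the block and the Markov process. If a one-gradient algorithm guarantees regret $B$, where $0<B\le\sqrt{\tau n}/120$, then with probability at least $1/2$,*
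$$f(\widehat w_n)-f^*\ge\frac{cB^\dagger-B}n\qquad\text{and}\qquad\mathrm{Err}_n\ge c\min\Big\{\frac{\tau^2}{\lambda B^2},\ \frac{B^\dagger}n\Big\}.$$

For constant $\lambda$ and $B=O(\sqrt n)$, the second bound is of order $\min\{\tau^2/n,(\tau/n)^{2/3}\}$. The first shows that averaging does not remove the loss once $\tau\gg n^{1/4}$.

*Proof.* Let $\mathcal W=\{(s,a)\in[0,1]\times\mathbb R^d:\|a\|\le1\}$ and
$$F(w;(i,\sigma))=\max\{-s,\ s-\sigma a_i\}+\tfrac\lambda2\|w\|^2 .$$
Then $f(0)=0$ and $f(w)\ge s+\frac\lambda2\|w\|^2$. Write $w_t=(s_t,a_t)$, and set
$$Z=\sum_{t\le n}s_t,\qquad Q=\sum_{t\le n}\|w_t\|^2,\qquad U=B+Z .$$
Thus $nf(\widehat w_n)\ge Z$ and $n\,\mathrm{Err}_n\ge Z+\lambda Q/2$.

When $x_t=(i,\sigma)$, let $\xi_t=\sigma\mathbf e_i$. The oracle returns
$$g_t=(2\chi_t-1,\ -\chi_t\xi_t)+\lambda w_t,$$
where $\chi_t\in\{0,1\}$ indicates that the second branch attains the maximum. In particular, $\langle g_t,w_t\rangle\ge-s_t+\lambda\|w_t\|^2$.

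Replace the first $T$ losses by their observed affine minorants and the remaining losses by zero. The first $T$ plays do not change, so the guarantee implies $\sum_{t\le T}\langle g_t,w_t-u\rangle\le B$. Hence
$$\lambda\sum_{t\le T}\|w_t\|^2-\sum_{t\le T}\langle g_t,u\rangle\le U\qquad\text{for all }T\le n,\ u\in\mathcal W.$$
Choose in turn $u=0$, $u=(1,0)$, and $u=(0,a)$ for an arbitrary unit vector $a$. With $N=\sum_{t\le n}\chi_t$, this gives
$$\lambda Q\le U,\qquad n\le2N+2U,\qquad\max_{T\le n}\Big\|\sum_{t\le T}(\chi_t\xi_t-\lambda a_t)\Big\|\le U.\tag{8}$$

From now on we work on $\mathcal E$. For an integer $1\le k\le K$, divide the rounds into at most $2K/k$ intervals, each meeting at most $k$ runs. Distinct runs have orthogonal vectors $\xi_t$, so each interval $I$ satisfies
$$\frac1{\sqrt k}\sum_{t\in I}\chi_t\le\Big\|\sum_{t\in I}\chi_t\xi_t\Big\|\le2U+\lambda\sum_{t\in I}\|a_t\| .$$
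Summing over the intervals and using (8) and Cauchy–Schwarz, we find
$$n\le\frac{10UK}{\sqrt k}+2\lambda\sqrt{knQ}.\tag{9}$$

Suppose that $U\le n/(20\sqrt K)$, and take $k=\lceil(20UK/n)^2\rceil\le K$. Then (9) gives $\lambda Q\ge n/(16\lambda k)$. The value $k=1$ is impossible, since it would imply $n/16\le\lambda Q\le U\le n/20$. Hence $k\le2(20UK/n)^2$, and
$$\lambda Q\ge c\,(B^\dagger)^3/U^2.\tag{10}$$
As $\lambda Q\le U$, this implies $U\ge cB^\dagger$. The same conclusion holds when $U>n/(20\sqrt K)$, because $B^\dagger\le\sqrt{\tau n}$. Since $Z=U-B$, the first claim follows.

For the second claim, if $Z\ge B$ then $Z\ge U/2\ge cB^\dagger/2$. Otherwise $U\le2B\le n/(20\sqrt K)$, and (10) gives $\lambda Q\ge cn\tau^2/(4\lambda B^2)$. ∎

Both terms in the minimum are attainable up to logarithms, even if only the risk is strongly convex. The algorithm and proof appear in Appendix A.

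**Theorem 4.** *Let $CL\sqrt n\le B\le\sqrt{\tau n}$. Given $n,\tau,\lambda$ and $B$, there is a one-gradient algorithm that guarantees regret $B$ and has the following property. If Assumption A holds, $f$ is $\lambda$-strongly convex, and the data are $\tau$-mixing, then*
$$\mathbb E[\mathrm{Err}_n]\le CL^5\min\Big\{\frac{\tau^2}{\lambda B^2},\ \frac{B^\dagger}n\Big\}.$$

## 6 Conclusions

On dependent data, regret and the risk of the online-to-batch predictor cannot in general be optimized together. Under quadratic growth, fast rates disappear for all algorithms once the regret budget falls below order $B^*$. Under strong convexity, deterministic one-gradient algorithms pay a polynomial price, which we have determined up to logarithms. These lower bounds concern the points played and their average. They do not constrain a separate estimator trained alongside the online algorithm.

Several questions remain. Our examples have dimension of order $(n/\tau)^2$, and we do not know how the threshold depends on a smaller dimension. Theorem 3 does not cover randomized algorithms whose regret is bounded only in expectation, and its term $\tau^2/(\lambda B^2)$ is proved for the iterates but not for their average. Finally, the algorithm of Theorem 2 stores all the losses, and it would be useful to know how much memory is needed to reach the threshold $B^*$.

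## A Technical Proofs

**Proof of Proposition 1.** Since $\Lambda_t$ is nondecreasing, the usual gradient descent inequality gives
$$\sum_t\langle h_t,v_t-u\rangle\le\tfrac12\Lambda_n+\tfrac12\sqrt n\qquad\text{for }u\in\mathcal W.$$
Let $D_t=v_t-\bar v_t$, so that $y_t=v_t+D_t$ and $D_{t+1}=(1-1/\tau)\Delta_t$. Because $\bar v_t\in\mathcal W$, we have $\|\Delta_t\|\le\min\{1,\|D_t-h_t/\Lambda_t\|\}$. Therefore
$$2\langle h_t,D_t\rangle\le\Lambda_t\big(\|D_t\|^2-\|\Delta_t\|^2\big)+1/\Lambda_t$$
and
$$\Lambda_{t+1}\|D_{t+1}\|^2\le\Lambda_t\Big(1-\frac2{3\tau}\Big)\|\Delta_t\|^2=\Lambda_t\|\Delta_t\|^2-2(\Lambda_{t+1}-\Lambda_t).$$
Telescoping gives $\sum_t\langle h_t,D_t\rangle\le\frac32\sqrt n-\Lambda_{n+1}$. Thus $\sum_t\langle h_t,y_t-u\rangle\le2\sqrt n$, and (1) proves the regret bound.

Let $T$ be the last round with $\Lambda_T\le\sqrt{\tau n}$. Since $\log(1+z/3)\ge z/4$ on $[0,1]$,
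$$\sum_{t<T}\|\Delta_t\|^2\le4\tau\log(\Lambda_T/\Lambda_1)\le2\tau\log\tau .$$
For $t>T$ we have $\Delta_t=(v_{t+1}-v_t)+(1-1/\tau)\Delta_{t-1}$ and $\|v_{t+1}-v_t\|\le1/\sqrt{\tau n}$. Hence $\|\Delta_t\|\le(1-1/\tau)^{t-T}+\sqrt{\tau/n}$ for $t\ge T$. In total, $\sum_t\|\Delta_t\|^2\le4\tau\log(e\tau)$.

Finally,
$$y_t-y_{t-\tau}=2(D_t-D_{t-\tau})+\frac1\tau\sum_{s=t-\tau}^{t-1}\Delta_s .$$
The triangle inequality in $\ell^2$ gives $\sum_{t>\tau}\|y_t-y_{t-\tau}\|^2\le25\sum_t\|\Delta_t\|^2$. Projection is nonexpansive, so $\sum_{t>\tau}\|w_t-w_{t-\tau}\|\le10\sqrt{\tau n\log(e\tau)}$. Lemma 1 completes the proof. ∎

**Proof of Theorem 4.** We again use the reduction (1). The algorithm recenters at averages of past plays, as in [8], and uses a clipped exponential potential in the spirit of [16]. Define
$$\omega(r)=\min\{1,(e^r-1)/n\},\qquad\Psi(S)=\int_0^{\|S\|}\omega(r)\,dr .$$
We need three properties.

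- For $\|u\|\le1$, we have $\Psi(S)\ge(\|S\|-L)_+\ge\langle S,u\rangle-L\|u\|$.
- Since $\omega(0)=0$ and $\omega'\le\omega+1/n$, the map $\nabla\Psi$ is $(\omega(r)+1/n)$-Lipschitz on the ball of radius $r$.
- For all $r\ge0$, we have $\omega(r+1)+1/n\le e(\omega(r)+1/n)$.

*The algorithm.* Fix $\nu\in[1,\sqrt\tau]$ and one of the two parameter pairs
$$(\iota,\rho)=\big(0,\ \nu/\sqrt\tau\big)\qquad\text{or}\qquad(\iota,\rho)=\big(1,\ (\tau/(\lambda^2n))^{1/6}\big).\tag{11}$$
In both cases $\rho\le1$. Divide time into epochs $[m,2m)$ for $m=1,2,4,\dots$, truncating the last at $n$. The center $c_t$ is the average of the plays in the preceding epoch, and $c_1\in\mathcal W$ is arbitrary.

Each epoch consists of stages with scales $b=\nu\sqrt m,\ 2\nu\sqrt m,\ 4\nu\sqrt m,\dots$. A stage starts with $S=D=0$ and proposes
$$y_t=c_t+z_t+p_t,\qquad z_t=\nabla\Psi(S_t/b),\qquad p_t=\frac{4\iota L\rho^2}bD_t .$$
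It updates
$$S_{t+1}=S_t-h_t,\qquad\Delta_t=D_t-h_t,\qquad D_{t+1}=(1-1/\tau)\Delta_t .$$
A stage is *completed*, and the next begins, as soon as its sum of $\|\Delta_t\|^2$ exceeds $\tau b^2/\rho^2$. The end of an epoch also ends the current stage.

Since $\|\Delta_t\|\le\tau$, completion requires $b<\rho\sqrt{\tau m}$. Hence there are $M\lesssim L^2$ stages in all, and none is completed when $\iota=0$.

*Regret.* Put $\zeta_t=\|z_t\|+1/n\le2$. As $b\ge1$, the last two properties of $\Psi$ give
$$b\Psi(S_{t+1}/b)\le b\Psi(S_t/b)-\langle h_t,z_t\rangle+2\zeta_t/b .$$
Sum over a stage of the epoch $[m,2m)$ and apply the first property. For every $u\in\mathcal W$,
$$\sum_t\langle h_t,c_t+z_t-u\rangle\le bL\|u-c_m\|+\frac2b\sum_t\zeta_t .\tag{12}$$
We also have
$$2\langle h_t,D_t\rangle\le\|D_t\|^2-\|D_{t+1}\|^2+1-\|\Delta_t\|^2/\tau .$$
Over a stage of length $k$, it follows that $\sum_t\langle h_t,p_t\rangle\le2\iota L\rho^2k/b$. If the stage is completed, this bound improves by $2Lb$, which pays for the first term of (12) in the next stage of the epoch. Summing over the epoch gives
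$$\sum_t\langle h_t,y_t-u\rangle\le L\nu\sqrt m\,\|u-c_m\|+\frac2{\sqrt m}\sum_t\zeta_t+2\iota L\rho^2\sqrt m.\tag{13}$$
By (1), the total regret is at most $C_0L\nu\sqrt n$ for a universal $C_0\ge1$. We take $\nu=B/(C_0L\sqrt n)$, which lies in $[1,\sqrt\tau]$ by hypothesis.

*Size of the proposals.* Within a stage, the sum of $\|\Delta_t\|^2$ over all rounds but the last is at most $\tau b^2/\rho^2$. The same bound holds for the sum of $\|D_t\|^2$ over the whole stage. By Cauchy–Schwarz,
$$\sum_{t\le n}\|p_t\|\le4\iota L\rho\sqrt{M\tau n}\lesssim\Gamma:=\iota L^2\rho\sqrt{\tau n}.$$
Define
$$Q=\sum_t\|w_t-w^*\|^2,\qquad P=\sum_t\|y_t-w_t\|,\qquad V=1+Q+P+\Gamma .$$
Jensen's inequality gives $\sum_mm\|c_m-w^*\|^2\le1+2Q$, the sum being over epochs. Moreover,
$$\|z_t\|\le\min\big\{1,\ \|w_t-w^*\|+\|c_t-w^*\|+\|y_t-w_t\|+\|p_t\|\big\}.$$
Since $\min\{1,\alpha+\beta\}^2\le2\alpha^2+2\beta$ for $\alpha,\beta\ge0$, we obtain $\sum_t\zeta_t^2\lesssim V$. Now use (1), (13) with $u=w^*$, and Cauchy–Schwarz over the $O(L)$ epochs:
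$$\sum_t\big[F(w_t;x_t)-F(w^*;x_t)\big]+P\lesssim L^{3/2}\nu\sqrt V+\Gamma.\tag{14}$$

*Movement.* If $t-\tau$ and $t$ lie in the same stage, then $c_t=c_{t-\tau}$ and
$$S_t-S_{t-\tau}=D_t-D_{t-\tau}+\frac1\tau\sum_{s=t-\tau}^{t-1}\Delta_s .$$
The squared norms of these differences sum to at most $9\tau b^2/\rho^2$ over the stage. For such $t$ we also have
$$\|z_t-z_{t-\tau}\|\le(\zeta_t+\zeta_{t-\tau})\,\|S_t-S_{t-\tau}\|/b .$$
At most $M\tau$ rounds $t>\tau$ lie in a different stage from $t-\tau$. For these we use the triangle inequality and $\sum_t\|c_t+z_t-w^*\|^2\lesssim V$. Applying Cauchy–Schwarz to each group and adding the contribution of $p_t$ yields
$$\sum_{t>\tau}\|w_t-w_{t-\tau}\|\lesssim\frac L\rho\sqrt{\tau V}+\Gamma.\tag{15}$$

*Conclusion.* Let $X=n\,\mathbb E[\mathrm{Err}_n]$. Since $\nu\le\sqrt\tau/\rho$, Lemma 1, (14) and (15) imply
$$X+\mathbb EP\lesssim\frac{L^{3/2}}\rho\sqrt{\tau\,\mathbb EV}+\Gamma+\tau .$$
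Strong convexity gives $\mathbb EQ\le2X/\lambda$, so $\mathbb EV\le\frac2\lambda(1+\Gamma+X+\mathbb EP)$. Solving the resulting quadratic inequality,
$$X\lesssim\frac{L^3\tau}{\lambda\rho^2}+\Gamma .$$
The first choice in (11) gives $X\lesssim L^5n\tau^2/(\lambda B^2)$, and the second gives $X\lesssim L^3B^\dagger$. The algorithm uses the choice with the smaller bound. ∎
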